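# THE EXACT MINIMAX LOSS FOR CONDITION NUMBER CONSTRAINED PRECISION MATRICES UNDER LIGHT COORDINATEWISE TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tail conditions for precision matrix estimation are often placed on single coordinates. We determine what can be estimated under such conditions when the only structural information is a fixed bound on the spectrum or on the condition number. For a family of light tails that includes bounded, sub-Gaussian and Weibull coordinates, we find the minimax loss in probability, with its exact constant, as $n,p\to\infty$. Under spectral bounds, the result covers the $L_2$ norm losses for the precision and covariance matrices and the relative condition number loss. Under a bound $K$ on the condition number of the correlation matrix, with $p$ at most polynomial in $n$, it covers the last loss and gives a sharp threshold. For sub-Gaussian coordinates, no estimator improves on the diagonal one in the worst case until $n$ exceeds an explicit multiple of $p\log^2p$. Above the threshold a correlation-based ridge estimator is asymptotically minimax. At any fixed multiple of the threshold greater than one, the condition number constrained likelihood estimator is not, even with oracle tuning. The upper bounds come from a matrix Chernoff inequality with an exact dimension factor. With only $\beta\ge4$ moments we obtain the minimax order, and the required sample size is $p^{\beta/(\beta-2)}$.

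**Key words and phrases:** Chernoff information, condition number, matrix concentration, minimax estimation, precision matrix.

## 1. Introduction

Discriminant analysis, portfolio selection and linear prediction need an estimate of the precision matrix $\Theta_0=\Sigma_0^{-1}$ that is accurate in every direction. When sparsity is doubtful, one may still be willing to assume that $\Theta_0$ is well conditioned. It is then natural to ask how many observations are needed, and how the conditioning information should be used.

Won et al. (2013) maximized the Gaussian likelihood under a condition number constraint, which amounts to truncating the sample eigenvalues. Guo and Zhang (2017) applied this constraint to the correlation matrix. They proved consistency of the unpenalized estimator when $\Sigma_0$ is diagonal, or when $p/n\to0$ and the whitened data have i.i.d. coordinates. They also exhibited inconsistency in high dimensions and restored consistency for sparse models by an $L_1$ penalty. Their tail conditions, like those of Ravikumar et al. (2011) and Cai, Liu and Luo (2011), concern one coordinate at a time. Their results leave open what the best estimator can do under these conditions without sparsity or independence.

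Under tail conditions on all linear projections, the sample size needed is of order $p$; see Koltchinskii and Lounici (2017) and Ma, Verchand and Samworth (2024). Exact optimal losses among orthogonally equivariant or shrinkage rules are known in the Gaussian spiked model (Donoho, Gavish and Johnstone (2018); Donoho and Ghorbani (2018)). Without conditions on projections, the available tools are the inequality of Rudelson (1999) and its refinements (Tropp (2012, 2015); Minsker (2017)). After truncation they show that order $p\log^2p$ observations suffice for sub-Gaussian coordinates. The coupon collector example shows that the sample covariance matrix can need one logarithmic factor (Vershynin (2018), Section 5.6). These results give neither the minimax constant nor an optimal estimator.

We find both. The tails enter through one number $D_p$, and the conditioning enters through the Chernoff information between two Poisson laws. Suppose, for example, that the standardized coordinates satisfy $E\exp(t_0Z_j^2)\le M$ with $M>e^{t_0}$, the correlation matrix has condition number at most $K>1$, and $\log p=O(\log n)$. Then the worst-case condition number of $\Sigma_0^{1/2}\widehat\Theta\Sigma_0^{1/2}$ can asymptotically be brought below $K$ precisely when $n$ passes

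$$
\frac{K}{1-x+x\log x}\cdot\frac{p\log^2p}{4t_0},\qquad x=\frac{K-1}{\log K}. \tag{1.1}
$$

These are worst-case statements over distributions. The least favorable ones are not Gaussian, and our lower bounds do not apply to the Gaussian submodel.

Section 2 states the minimax results. Section 3 gives the concentration inequality behind the upper bounds, and Section 4 gives a tuning rule that does not use the tail condition. The proofs are collected in the supplementary material at the end.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the matrix $L_2$ and Frobenius norms, $\|\cdot\|$ for the Euclidean norm, $\mathbf I$ for the identity, and $\mathrm{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. A scalar added to a matrix stands for that multiple of $\mathbf I$. Limits are taken as $n\to\infty$ and $p=p_n\to\infty$. The symbols $o_{\rm P}$ and $O_{\rm P}$ are uniform over the class of distributions under discussion. Positive constants $c$ and $C$ do not depend on $n$ or $p$.

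## 2. Minimax Estimation of $\Sigma_0^{-1}$

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with mean $\mu_0$, covariance matrix $\Sigma_0$ and correlation matrix $\Gamma_0$. Write the centered sample covariance matrix, with divisor $n$, as $\mathbf S_n=\widehat W\mathbf R_n\widehat W$, where $\widehat W$ is diagonal and $\mathbf R_n$ is the sample correlation matrix. We consider the losses

$$
L_{\rm cond}=\log\mathrm{cond}(\Sigma_0^{1/2}\widehat\Theta\Sigma_0^{1/2}),\qquad L_\Theta=\|\widehat\Theta-\Theta_0\|_2,\qquad L_\Sigma=\|\widehat\Sigma-\Sigma_0\|_2 .
$$

The first is taken to be infinite unless $\widehat\Theta$ is positive definite. It is the logarithm of the loss of Donoho and Ghorbani (2018), who showed that it determines the worst relative shortfall in portfolio selection and discriminant analysis.

We call $r_n$ the *exact minimax loss* over a class if the following two statements hold.

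- Some estimator satisfies $\sup_P P\{L>(1+\delta)r_n\}\to0$ for every $\delta>0$. Such an estimator is said to attain $r_n$.
- Every estimator satisfies $\sup_PP\{L\ge(1-\delta)r_n\}\to1$ for every $\delta>0$.

Fix $M<\infty$ and a nondecreasing, left-continuous function $\Psi:[0,\infty)\to[0,\infty]$. The tail condition is

$$
\max_{1\le j\le p}E\,\Psi\{(X_{1,j}-\mu_{0,j})^2\}\le M. \tag{2.1}
$$

With $\sup\emptyset=0$, define

$$
g(z)=\sup\{x>0:\Psi(x)\le zx\},\qquad D_p=p\sup_{1\le z\le p}g(z)\log\frac pz,\qquad \varepsilon_n=\frac{D_p}n. \tag{2.2}
$$

By light tails we mean the following.

**Condition A.** The function $g$ is finite and eventually positive, and $g(z\log z)/g(z)\to1$ as $z\to\infty$.

Condition A holds in these examples. The second is the exponential tail condition of Guo and Zhang (2017).

| Coordinates | $\Psi(x)$ | $D_p$ is asymptotic to |
|---|---|---|
| bounded by $\sigma$ | $0$ on $[0,\sigma^2]$, $\infty$ beyond | $\sigma^2p\log p$ |
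| sub-Gaussian | $\exp(t_0x)$ | $p\log^2p/(4t_0)$ |
| Weibull | $\exp(t_0x^{\alpha/2})$ | $\frac{\alpha}{\alpha+2}\{\frac{2}{(\alpha+2)t_0}\}^{2/\alpha}p(\log p)^{1+2/\alpha}$ |

Let $I(s,\theta)=s\log(s/\theta)-s+\theta$, and let $\mathrm{LM}(a,b)=(b-a)/\log(b/a)$ be the logarithmic mean. For $0<a<b$, the Chernoff information between the Poisson laws with means $a$ and $b$ is

$$
\mathrm{Ch}(a,b)=I(x,a)=I(x,b),\qquad x=\mathrm{LM}(a,b). \tag{2.3}
$$

It is continuous and homogeneous of degree one, and it increases strictly when $[a,b]$ is enlarged. Also $\mathrm{Ch}(a,b)\sim(b-a)^2/(8a)$ as $b/a\to1$, and we set $\mathrm{Ch}(a,a)=0$. For $s\geq0$, let $\kappa(s)\geq1$ solve $\mathrm{Ch}(1,\kappa)=s$.

### 2.1. Bounded spectrum

Fix $0<a<b<\infty$, and let $\mathcal P(a,b)$ consist of the distributions satisfying (2.1) and $a\preceq\Sigma_0\preceq b$. Put

$$
b_\varepsilon=\max\{\theta\in[a,b]:\mathrm{Ch}(a,\theta)\le\varepsilon\},\qquad a_\varepsilon=\min\{\theta\in[a,b]:\mathrm{Ch}(\theta,b)\le\varepsilon\}.
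$$

**Theorem 1** (exact minimax loss). *Assume Condition A and that $\Psi(v_0)<M$ for some $v_0>a$. Let $n,p\to\infty$ in any manner, and write $\varepsilon=\varepsilon_n$. The exact minimax losses over $\mathcal P(a,b)$ for $L_{\rm cond}$, $L_\Theta$ and $L_\Sigma$ are, respectively,*

$$
\log\frac{b_\varepsilon}a,\qquad \frac12\Big(\frac1a-\frac1{b_\varepsilon}\Big),\qquad \frac{b-a_\varepsilon}2. \tag{2.4}
$$

If $\varepsilon\ge\mathrm{Ch}(a,b)$, these values are attained by multiples of $\mathbf I$ that ignore the data. The three losses therefore share the threshold $n=D_p/\mathrm{Ch}(a,b)$.

If $\varepsilon<\mathrm{Ch}(a,b)$, put

$$
x=\mathrm{LM}(a,b_\varepsilon),\qquad \tau=\mathrm{LM}(x,b_\varepsilon)-x,\qquad x'=\mathrm{LM}(a_\varepsilon,b). \tag{2.5}
$$

The values (2.4) are then attained, respectively, by

$$
(\mathbf S_n+\tau)^{-1},\qquad \frac{x+\tau}{b_\varepsilon}(\mathbf S_n+\tau)^{-1}+\frac12\Big(\frac1a-\frac1{b_\varepsilon}\Big),\qquad \frac{a_\varepsilon+b}2+\frac{a_\varepsilon(\mathbf S_n-x')}{\mathrm{LM}(a_\varepsilon,x')}. \tag{2.6}
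$$

All three are built from linear shrinkage, as in Ledoit and Wolf (2004), though with different weights.

When $\varepsilon_n\to0$, the values (2.4) are asymptotic to $(8\varepsilon_n/a)^{1/2}$, $(2\varepsilon_n/a^3)^{1/2}$ and $(2b\varepsilon_n)^{1/2}$. For sub-Gaussian coordinates, the minimax $L_2$ error for $\Theta_0$ is thus asymptotic to $\{p/(2t_0a^3n)\}^{1/2}\log p$. Uniform consistency is possible if and only if $p\log^2p=o(n)$.

### 2.2. Condition number constraint on the correlation matrix

Fix $K>1$. Let $\mathcal C(K)$ consist of the distributions with $\mathrm{cond}(\Gamma_0)\le K$ whose standardized coordinates satisfy (2.1). The variances are arbitrary positive numbers.

Let $\tau(\varepsilon)$ be given by (2.5) with $a=1/K$ and $b_\varepsilon=\kappa(K\varepsilon)/K$, and let $\tau(0)=0$. Define

$$
\widehat\Theta(\varepsilon)=\begin{cases}\widehat W^{-1}\{\mathbf R_n+\tau(\varepsilon)\}^{-1}\widehat W^{-1},&\varepsilon<\mathrm{Ch}(1/K,1),\\ \widehat W^{-2},&\text{otherwise}.\end{cases} \tag{2.7}
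$$

Ridge regularization of the correlation matrix was studied by Warton (2008).

**Theorem 2** (sharp threshold). *Assume Condition A, that $\Psi(v_0)<M$ for some $v_0>1$, and that $\log p=O(\log n)$. The exact minimax loss over $\mathcal C(K)$ for $L_{\rm cond}$ is*

$$
r_n=\log\min\{K,\ \kappa(K\varepsilon_n)\}, \tag{2.8}
$$

*and $\widehat\Theta(\varepsilon_n)$ attains it.*

Put $n^*=KD_p/\mathrm{Ch}(1,K)$, which is asymptotic to (1.1) for sub-Gaussian coordinates. If $\limsup n/n^*\le1$, then $r_n\to\log K$, and no estimator asymptotically improves on $\widehat W^{-2}$ in the worst case. If $\liminf n/n^*>1$, then (2.7) improves on it by a fixed amount.

This extends the negative conclusion of Guo and Zhang (2017) from one estimator to all estimators, in the minimax sense, and into a range where $p/n\to0$. By comparison, their $L_1$ penalized estimator needs only $\log p=o(n)$ under sub-Gaussian coordinates, bounded degree and their regularity conditions, which include irrepresentability.

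We next examine the constrained likelihood estimator. By Won et al. (2013), for every value of its tuning parameter, the unpenalized estimator of Guo and Zhang has the form

$$
\widehat\Theta_f=\widehat W^{-1}f(\mathbf R_n)^{-1}\widehat W^{-1},\qquad f(s)=\min\{\max(s,\tau_1),\tau_2\},\quad 0<\tau_1\le\tau_2<\infty. \tag{2.9}
$$

This family also contains $\mathbf S_n^{-1}$ whenever that inverse exists.

**Theorem 3** (suboptimality of eigenvalue truncation). *Under the conditions of Theorem 2, suppose that $n/n^*$ converges to a limit in $(1,\infty)$. Then there are $c>0$ and distributions in $\mathcal C(K)$ under which, with probability tending to one, all the estimators (2.9) simultaneously have $L_{\rm cond}\ge r_n+c$.*

Thus neither cross validation nor oracle tuning makes truncation minimax. In the proof, fluctuations of the eigenvalues force a particular value of $\tau_1$, and a small rotation of the eigenvectors rules that value out.

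### 2.3. Polynomial tails

For $\Psi(x)=x^{\beta/2}$, Condition A fails and we do not obtain an exact constant. Formula (2.2) gives $D_p\asymp p^{\beta/(\beta-2)}$, and this is still the correct order.

**Theorem 4.** *Let $\Psi(x)=x^{\beta/2}$ with $\beta\ge4$, let $M>a^{\beta/2}$, and put $D=p^{\beta/(\beta-2)}$. Then*

$$
\sup_{\mathcal P(a,b)}E\|\mathbf S_n-\Sigma_0\|_2\le C\{(D/n)^{1/2}+D/n\}.
$$

*For large $p$, each of the three losses and every estimator,*

$$
\sup_{\mathcal P(a,b)}P\big[L\ge c\min\{1,(D/n)^{1/2}\}\big]\ge1/4 .
$$

With four moments, uniform consistency therefore requires $p^2=o(n)$. Under Condition A3 of Guo and Zhang (2017), which includes independence of the whitened coordinates, $p=o(n)$ is enough.

## 3. A Matrix Chernoff Inequality with Exact Dimension Factor

**Theorem 5.** *Assume Condition A and $\varepsilon_n=O(1)$. Let $t=t_n$ be nonrandom with $|t_n|=O(\varepsilon_n^{1/2})$. Uniformly over the distributions satisfying (2.1) and $\Sigma_0\preceq b$,*

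$$
t\mathbf S_n-(e^t-1)\Sigma_0\preceq\{1+o_{\rm P}(1)\}\varepsilon_n. \tag{3.1}
$$

*Suppose in addition that $\varepsilon_n\asymp1$. Let $\xi_1\ge\xi_2\ge\cdots$ be the ordered values of $\|X_i-\mu_0\|^2$, and put $\widetilde\varepsilon=n^{-1}\max_{k\le p}\xi_k\log k$. Then*

$$
t\mathbf S_n-(e^t-1)\Sigma_0\preceq\widetilde\varepsilon+o_{\rm P}(1),\qquad \widetilde\varepsilon\le\varepsilon_n+o_{\rm P}(1). \tag{3.2}
$$

The usual matrix Chernoff argument multiplies the largest squared norm by $\log p$. In (3.2), the $k$th largest squared norm is multiplied only by $\log k$. For sub-Gaussian coordinates with $n\asymp D_p$, this improves the worst-case bound by a factor of four. Under the assumptions of Theorem 1 no further improvement is possible, since it would contradict the lower bounds there.

Several ideas in the proofs have precedents. Logarithmic weights on ordered sizes appear in the work of Latała, van Handel and Youssef (2018) on matrices with independent entries. Large ghost samples were used by Devroye (1982). Matching an affine estimator to a hardest pair follows Donoho (1994), and Poisson Chernoff information governs the recovery threshold of Abbe and Sandon (2015). Our main device is an ellipsoid fitted to the long observations, which lets one trace inequality handle all scales together.

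## 4. Tuning Parameter Selection

The estimator (2.7) depends on the tails only through $\varepsilon_n$, and (3.2) suggests a replacement. Let $\widehat\xi_1\ge\widehat\xi_2\ge\cdots$ be the ordered values of $\|\widehat W^{-1}(X_i-\overline X)\|^2$, and set

$$
\widehat\varepsilon=\frac1n\max_{k\le \min(n,p)}\widehat\xi_k\log k .
$$

**Proposition 1.** *Under the conditions of Theorem 2, if $n\asymp D_p$, then $\widehat\Theta(\widehat\varepsilon)$ attains (2.8).*

This rule uses $K$ but neither $\Psi$ nor $M$. It costs one sort and one matrix inversion.

## Supplementary Material

### S1. Preliminary results

We use three published inequalities. In each, $A_1,\dots,A_n$ are independent, bounded, symmetric $p\times p$ random matrices, with $p\ge2$.

**(F1)** For nonrandom symmetric $G$,
$$E\operatorname{tr}\exp\Big(G+\sum A_i\Big)\le\operatorname{tr}\exp\Big(G+\sum\log Ee^{A_i}\Big).$$
This follows by iterating Corollary 3.3 of Tropp (2012), a consequence of Lieb's concavity theorem.

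**(F2)** If $EA_i=0$, $\|A_i\|_2\le R$, $\sum EA_i^2\preceq V$ and $d=\operatorname{tr}V/\|V\|_2$, then
$$E\Big\|\sum A_i\Big\|_2\le C\big[\{\|V\|_2\log(1+d)\}^{1/2}+R\log(1+d)\big].$$
See Section 7.3 of Tropp (2015) and Minsker (2017).

**(F3)** Let $EA_i=0$, $\|A_i\|_2\le R$, $\sigma^2=\|\sum EA_i^2\|_2$ and $v^2=\sup_{\|G\|_F\le1}\sum E|\operatorname{tr}GA_i|^2$. Then
$$E\Big\|\sum A_i\Big\|_2\le2\sigma+C\{(v\sigma)^{1/2}(\log p)^{3/4}+R^{1/3}\sigma^{2/3}(\log p)^{2/3}+R\log p\}.$$
See Theorem 1.4 of Bandeira, Boedihardjo and van Handel (2023), which rests on Brailovskaya and van Handel (2024).

**Lemma 1.** *Let $\Lambda\succ0$ and $H$ be nonrandom symmetric matrices. Let $Y_i$ be independent vectors with $Y_i^T\Lambda^{-1}Y_i\le1$. For every real $t$, with probability at least $1-\operatorname{tr}e^{-H}$,*

$$
t\sum Y_iY_i^T-(e^t-1)\sum EY_iY_i^T\preceq\Lambda^{1/2}H\Lambda^{1/2}.
$$

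*Proof.* The matrices $W_i=\Lambda^{-1/2}Y_iY_i^T\Lambda^{-1/2}$ satisfy $0\preceq W_i\preceq1$. By convexity $e^{tW_i}\preceq1+(e^t-1)W_i$, so $\log Ee^{tW_i}\preceq(e^t-1)EW_i$. By (F1) and monotonicity of the trace exponential,

$$
E\operatorname{tr}\exp\Big\{t\sum W_i-(e^t-1)\sum EW_i-H\Big\}\le\operatorname{tr}e^{-H}.
$$

The trace on the left exceeds one whenever the matrix in braces has a positive eigenvalue. Apply Markov's inequality and conjugate by $\Lambda^{1/2}$. ∎

Write $\ell=\log p$ and $D=D_p$. Iterating Condition A shows that, for each fixed $A>0$,

$$
g(z\ell^A)/g(z)\to1\quad\text{uniformly in }z\ge p^{1/3}. \tag{S.1}
$$

Monotonicity of $g$, and the choices $z=\sqrt p$ and $z=p\ell^{-A}$ in (2.2) with $A$ arbitrary, give

$$
cp\ell\le D\le pg(p)\ell,\qquad pg(p)\log\ell=o(D). \tag{S.2}
$$

Fix $\delta\in(0,1)$. For $l=0,\dots,\bar l$, where $\bar l=\lceil\log_2p\rceil$, put

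$$
h_l=\log(2^l\ell^2),\qquad u_l=(1+2\delta)D/h_l,\qquad u_*=(1+\delta)p\,g(p\ell^{21}).
$$

For large $p$ we have $u_l\ge D/(2\ell)$ and $u_*\ge D/\ell$. Also $u_*\log\ell=o(D)$.

**Lemma 2.** *Assume Condition A, and let $X$ be centered and satisfy (2.1). For large $p$, we have $u_*\le u_0$ and, for all $l$,*

$$
E[\|X\|^2;\|X\|^2>u_l]\le2^l\ell^{-20},\quad E[\|X\|^2;\|X\|^2>u_*]\le\ell^{-20},\quad E[\|X\|^4;\|X\|^2>u_*]\le u_*.
$$

*Proof.* Write $X^{(j)}$ for the coordinates of $X$. Since $x\le\Psi(x)/z$ for $x>g(z)$,

$$
E[|X^{(j)}|^2;|X^{(j)}|^2>g(z)]\le M/z. \tag{S.3}
$$

On the event $\|X\|^2>(1+\delta)pg(z)$,
$$\frac{\delta}{1+\delta}\|X\|^2\le\|X\|^2-pg(z)\le\sum_j|X^{(j)}|^2\,1\{|X^{(j)}|^2>g(z)\}.$$
Hence

$$
E[\|X\|^2;\|X\|^2>(1+\delta)pg(z)]\le Cp/z. \tag{S.4}
$$

Let $z_l=p\ell^{21}2^{-l}$, so that $h_l=\log(p\ell^{23}/z_l)$. If $z_l\le\sqrt p$, then $h_l=\{1+o(1)\}\log(p/z_l)$. Otherwise $z'=z_l\ell^{-23}$ lies in $[p^{1/3},p]$, $h_l=\log(p/z')$, and $g(z_l)=\{1+o(1)\}g(z')$ by (S.1). In both cases $pg(z_l)h_l\le\{1+o(1)\}D$, uniformly in $l$.

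Thus $(1+\delta)pg(z_l)\le u_l$ for large $p$. In particular $u_*\le u_0$, and (S.4) gives the first two bounds.

For large $z$ we have $g(2z)\le1.5g(z)$. Applying (S.4) at $2^jz_0$, $j\geq0$, bounds the third expectation by
$$\sum_{j\ge0}(1+\delta)pg(2^{j+1}z_0)\frac{Cp}{2^jz_0}\le Cu_*\ell^{-21}.\qquad∎$$

### S2. Proof of Theorem 5

Take $\mu_0=0$ and let $S=n^{-1}\sum X_iX_i^T$. By (S.2), $\|S-\mathbf S_n\|_2=\|\overline X\|^2=O_{\rm P}(p/n)=o_{\rm P}(\varepsilon_n)$, so we may work with $S$. Write

$$
tS-(e^t-1)\Sigma_0=t(S-\Sigma_0)-(e^t-1-t)\Sigma_0. \tag{S.5}
$$

Changing $S-\Sigma_0$ by $o_{\rm P}(\varepsilon_n^{1/2})$ and $\Sigma_0$ by $o(1)$, in norm, changes (S.5) by $o_{\rm P}(\varepsilon_n)$.

Replace $X_i$ by $X_i1\{\|X_i\|^2\le u_*\}$, and $\Sigma_0$ by the new second moment matrix. By Lemma 2, $\Sigma_0$ changes by at most $\ell^{-20}$. The change in $S-\Sigma_0$ has expected squared Frobenius norm at most $u_*/n=o(\varepsilon_n)$. We may therefore assume that $\|X_i\|^2\le u_*$. By passing to subsequences, it suffices to treat two cases.

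**Case 1: $n\le D\ell^6$.** Let $m=\lceil\ell\rceil$. Generate each $X_i$ by drawing a pool of $m$ independent copies and selecting one uniformly at random. This does not change the law of the sample. Given the pools, the $X_i$ are independent and $E(S\mid\text{pools})=S^\circ$, the second moment matrix of all $nm$ vectors. By (F2),

$$
\|S^\circ-\Sigma_0\|_2=O_{\rm P}\{(u_*/n)^{1/2}+u_*/n\}=o_{\rm P}(\varepsilon_n^{1/2}).
$$

Order the pooled vectors by their squared norms $d_1\ge d_2\ge\cdots$. By Gram–Schmidt there is an orthonormal basis in which the $j$th vector involves only the first $\min(j,p)$ coordinates. In this basis set

$$
\Lambda=\operatorname{diag}\{\max(d_j,1)\}_{j\le p},\qquad H=\operatorname{diag}\{\log(j\ell^2)\}_{j\le p}.
$$

Since the $d_j$ decrease, every pooled vector $Y$ satisfies $Y^T\Lambda^{-1}Y\le1$. Also $\operatorname{tr}e^{-H}\le(1+\ell)/\ell^2\to0$. Lemma 1, applied given the pools, yields

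$$
tS-(e^t-1)\Sigma_0\preceq D^\circ/n+o_{\rm P}(\varepsilon_n),\qquad D^\circ=\max_{j\le p}d_j\log(j\ell^2). \tag{S.6}
$$

The expected number of pooled vectors with squared norm above $u_l$ is at most $nm2^l\ell^{-20}/u_l\le4\cdot2^l\ell^{-12}$. With probability tending to one, this number is less than $2^l$ for every $l$. On that event, for $2^l\le j<2^{l+1}$,

$$
d_j\log(j\ell^2)\le u_l(h_l+\log2)\le\{1+2\delta+o(1)\}D. \tag{S.7}
$$

Since $\delta$ is arbitrary, (3.1) follows in this case.

Now suppose that $\varepsilon_n\asymp1$. The probability that truncation affects any pooled vector is at most $nm\ell^{-20}/u_*\to0$. Outside that event $\xi_k\le d_k$, so (S.7) gives the second part of (3.2).

For the first part, fix $A\ge2$. Given the pools, the number of selected vectors among the $j$ longest is a sum of independent Bernoulli variables with total mean $j/m$. It is below $j/(2m)$ with probability at most $4m/j$. Sum this bound over the powers of two in $[\ell^A,p]$. With probability tending to one, $d_j\le\xi_{\lceil j/(4m)\rceil}$ for all $2\ell^A\le j\le p$, and hence

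$$
d_j\log(j\ell^2)\le n\widetilde\varepsilon\,\frac{\log(j\ell^2)}{\log\{j/(4m)\}}\le n\widetilde\varepsilon\Big\{\frac{A+2}{A-1}+o(1)\Big\}.
$$

For $j<2\ell^A$, the left side is at most $(A+3)u_*\log\ell=o(D)$. Insert these bounds in (S.6) and let $A\to\infty$. This proves (3.2).

**Case 2: $n>D\ell^6$.** Let $l(X)$ be the largest $l\le\bar l$ with $\|X\|^2\le u_l$, and put $\Sigma^{(l)}=E[XX^T;l(X)=l]$. For $l<\bar l$, Lemma 2 gives $\operatorname{tr}\Sigma^{(l)}\le2^{l+1}\ell^{-20}$. So at most $2^{l-1}$ eigenvalues of $\Sigma^{(l)}$ exceed $4\ell^{-20}$.

Let $V_l$ be spanned by the corresponding eigenvectors of $\Sigma^{(0)},\dots,\Sigma^{(l)}$, and let $V_{\bar l}=\mathbb R^p$. These spaces are nested and $\dim V_l\le2^l$. Let $P_l$ be the orthogonal projection on $V_l$, with $P_{-1}=0$. Put

$$
Y=P_{l(X)}X,\qquad Z=X-Y,\qquad \Lambda=\sum_lu_l(P_l-P_{l-1}),\qquad H=\sum_lh_l(P_l-P_{l-1}).
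$$

Since the $u_l$ decrease, $Y^T\Lambda^{-1}Y\le1$. Moreover $\Lambda^{1/2}H\Lambda^{1/2}=(1+2\delta)D\,\mathbf I$ and $\operatorname{tr}e^{-H}\le(\bar l+1)/\ell^2\to0$. By Lemma 1, the analogue of (S.5) for the $Y_i$ is at most $(1+2\delta)\varepsilon_n$ with probability tending to one.

It remains to compare $X$ with $Y$. By construction $EZZ^T\preceq4\bar l\ell^{-20}\preceq\ell^{-18}$. With $U=X-Z/2$,

$$
F:=XX^T-YY^T=UZ^T+ZU^T .
$$

Here $\|U\|^2\le u_*$, $\|Z\|^2\le u_*$ and $EUU^T\preceq C$. The Cauchy–Schwarz inequality gives $\|EF\|_2=o(1)$. We also have $\|F\|_2\le2u_*$ and

$$
EF^2\preceq2E(\|Z\|^2UU^T+\|U\|^2ZZ^T)\preceq Cu_*.
$$

For $\|G\|_F\le1$, $E|U^TGZ|^2\le u_*E\|GZ\|^2\le u_*\ell^{-18}$, so $E|\operatorname{tr}GF|^2\le4u_*\ell^{-18}$.

Put $\rho=(u_*/n)^{1/2}\le\ell^{-3}$. The matrices $A_i=(F_i-EF)/n$ have $\sigma\le C\rho$, $v\le2\rho\ell^{-9}$ and $R\le4\rho^2$. By (F3), $E\|\sum A_i\|_2\le C\rho=o(\varepsilon_n^{1/2})$. Replacing $X$ by $Y$ thus changes (S.5) by $o_{\rm P}(\varepsilon_n)$, which completes the proof. ∎

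### S3. Upper bounds in Theorems 1 and 2, and proof of Proposition 1

**Theorem 1.** If $\varepsilon=\varepsilon_n\ge\mathrm{Ch}(a,b)$, use $\widehat\Theta=(a^{-1}+b^{-1})\mathbf I/2$ and $\widehat\Sigma=(a+b)\mathbf I/2$.

Otherwise consider any $a\le a'<b'\le b$ with $\mathrm{Ch}(a',b')=\varepsilon$. Put $x=\mathrm{LM}(a',b')$, $m_1=\mathrm{LM}(a',x)$ and $m_2=\mathrm{LM}(x,b')$, so that $a'<m_1<x<m_2<b'$.

For $\theta\in\{a',b'\}$ and $t=\log(x/\theta)$, we have $|t|\asymp\varepsilon^{1/2}$. By (2.3), $\varepsilon=tx-(e^t-1)\theta$. Hence (3.1) reads

$$
t(\mathbf S_n-x)\preceq(e^t-1)(\Sigma_0-\theta)+o_{\rm P}(\varepsilon).
$$

Divide by $e^t-1$, which is positive for $\theta=a'$ and negative for $\theta=b'$. For some nonnegative $\eta=o_{\rm P}(\varepsilon^{1/2})$,

$$
a'+\frac{a'}{m_1}(\mathbf S_n-x)-\eta\ \preceq\ \Sigma_0\ \preceq\ b'+\frac{b'}{m_2}(\mathbf S_n-x)+\eta. \tag{S.8}
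$$

The values in (2.4) are of order $\varepsilon^{1/2}$, so errors $O(\eta)$ are negligible.

Take $(a',b')=(a,b_\varepsilon)$ and $G=(\mathbf S_n-x)/m_2$. Then $1+G=(\mathbf S_n+\tau)/(x+\tau)\succ0$. Since $m_1<m_2$, a convex combination of the left inequality in (S.8) with $a\preceq\Sigma_0$ gives, for every $\gamma\in[0,1]$,

$$
a(1+\gamma G)-\eta\preceq\Sigma_0\preceq b_\varepsilon(1+G)+\eta. \tag{S.9}
$$

As $\Sigma_0\succeq a$, the additive errors can be replaced by factors $1\pm\eta/a$ on $\Sigma_0$. With $\gamma=1$, the first estimator in (2.6) has $L_{\rm cond}\le\log(b_\varepsilon/a)+O(\eta)$.

With $\gamma=a/b_\varepsilon$,

$$
\frac{(1+\gamma G)^{-1}}a-\frac{(1+G)^{-1}}{b_\varepsilon}=\frac1a-\frac1{b_\varepsilon}-\frac{1-\gamma}{b_\varepsilon}G^2(1+G)^{-1}(1+\gamma G)^{-1}\preceq\frac1a-\frac1{b_\varepsilon}.
$$

Inverting (S.9) therefore gives

$$
-O(\eta)\preceq\Theta_0-b_\varepsilon^{-1}(1+G)^{-1}\preceq a^{-1}-b_\varepsilon^{-1}+O(\eta),
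$$

which is the required bound for the second estimator.

For the third, take $(a',b')=(a_\varepsilon,b)$. Since $a'/m_1<1<b/m_2$, a convex combination of the right inequality in (S.8) with $\Sigma_0\preceq b$ gives

$$
a_\varepsilon-\eta\preceq\Sigma_0-(a_\varepsilon/m_1)(\mathbf S_n-x)\preceq b+\eta .
$$

This proves the bound for $L_\Sigma$.

**Theorem 2.** The loss of (2.7) is unchanged by rescaling the coordinates, so assume that $\Sigma_0=\Gamma_0$. Its eigenvalues average to one and therefore lie in $[1/K,K]$.

Condition A implies $g(z)=z^{o(1)}$, so (S.3) bounds all coordinate moments. Rosenthal's inequality gives $\|\widehat W^2-\mathbf I\|_2=O_{\rm P}(p^{1/q}n^{-1/2})$ for every fixed $q\ge2$. As $\log p=O(\log n)$, this is $o_{\rm P}\{\min(1,\varepsilon_n^{1/2})\}$.

Hence $\widehat W^{-2}$ has loss at most $\log K+o_{\rm P}(1)$. In the other branch of (2.7), $\widehat\Theta(\varepsilon_n)^{-1}=\mathbf S_n+\tau\widehat W^2$ lies between the matrices $(1\pm\|\widehat W^2-\mathbf I\|_2)(\mathbf S_n+\tau)$. Now (S.9), with $a=1/K$ and $\gamma=1$, bounds the loss by $\log\kappa(K\varepsilon_n)+o_{\rm P}(\varepsilon_n^{1/2})$.

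**Proposition 1.** Again assume that $\Sigma_0=\Gamma_0$. Since $\|\widehat W-\mathbf I\|_2$ and $\|\overline X-\mu_0\|$ are $o_{\rm P}(1)$, we have $\widehat\varepsilon=\widetilde\varepsilon+o_{\rm P}(1)$. By (3.1), $\|\mathbf S_n\|_2=O_{\rm P}(1)$. A finite grid then shows that (3.2) holds uniformly for $t$ in any bounded interval.

Fix $\zeta>0$. On the event $\widehat\varepsilon\ge\zeta$, the preceding argument applies with $\widehat\varepsilon$ in place of $\varepsilon_n$. The loss is at most

$$
\log\min\{K,\kappa(K\widehat\varepsilon)\}+o_{\rm P}(1)\le r_n+o_{\rm P}(1).
$$

On the event $\widehat\varepsilon<\zeta$, the choices $t=\pm\zeta^{1/2}$ give $\|\mathbf S_n-\Sigma_0\|_2\le C\zeta^{1/2}+o_{\rm P}(1)$, and $\tau(\widehat\varepsilon)\le C\zeta^{1/2}$. For small $\zeta$ the loss is then at most $C\zeta^{1/2}+o_{\rm P}(1)$. Since $r_n$ is bounded away from zero, the proposition follows. ∎

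### S4. Lower bounds in Theorems 1 and 2

**The distributions.** Fix a small $\delta>0$. Choose $z\in[1,p]$ with $pg(z)\log(p/z)\sim D$. By (S.2), $p/z\to\infty$ and $g(z)\ge c$. By left continuity, $\Psi\{g(z)\}\le zg(z)$.

Let $k$ be the largest power of two not exceeding $(p/z)/\log(p/z)$, and let $m$ be the largest even integer with $km\le p$. Put $B=(1-\delta)km\,g(z)$. Then

$$
k,m\to\infty,\qquad km\sim p,\qquad kz=o(p),\qquad B\log k\sim(1-\delta)D. \tag{S.10}
$$

Divide the first $km$ coordinates into $k$ groups of size $m$. Take the $l$th row of a $k\times k$ Sylvester–Hadamard matrix, repeat each entry on the corresponding group, pad with zeros, and divide by $(km)^{1/2}$. This gives orthonormal vectors $v_1,\dots,v_k$.

Let $Q\in\{\pm1\}^p$ have independent, uniformly distributed balanced sign patterns on the groups and independent signs on the remaining coordinates. Then $Q\perp v_l$ for all $l$. On the orthogonal complement of the $v_l$, the covariance matrix of $Q$ has all its eigenvalues in $\{1,m/(m-1)\}$.

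Given bounded positive numbers $\theta_l$ and a fixed $s_0>0$, let

$$
X=\begin{cases}\pm B^{1/2}v_l&\text{with probability }\theta_l/(2B)\text{ for each sign},\quad l\le k,\\ s_0Q&\text{with probability }1-\pi,\quad \pi=\sum_l\theta_l/B.\end{cases} \tag{S.11}
$$

Then $\pi\to0$, $EX=0$ and $\Sigma_0v_l=\theta_lv_l$. The other eigenvalues, and all diagonal entries of $\Sigma_0$, tend to $s_0^2$. The squared coordinates of $B^{1/2}v_l$ are at most $(1-\delta)g(z)$, and $\pi\Psi\{g(z)\}\le Ckz/p\to0$. For large $p$ we obtain the following.

- If $a<s_0^2<\min(b,v_0)$ and all $\theta_l\in[a,b]$, the law belongs to $\mathcal P(a,b)$.
- If $s_0=1$ and all $\theta_l\in[1/K+\delta,1]$, the law belongs to $\mathcal C(K)$. Indeed, standardization multiplies each coordinate by $1+o(1)$.

**Erasures.** Choose $a'<b'$ in the permitted interval with $\mathrm{Ch}(a',b')\le(1-2\delta)\varepsilon_n$. Assign $\theta_l=a'$ to a uniformly chosen half of the indices, and $\theta_l=b'$ to the rest. The value of $\pi$ does not depend on the assignment.

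Give the statistician a Poisson number of observations with mean $n'=n+n^{2/3}$. With probability tending to one there are at least $n$, so a lower bound in this experiment suffices. Given the assignment, the numbers $N_l$ of observations equal to $\pm B^{1/2}v_l$ are independent Poisson variables with means $\lambda\theta_l$, where $\lambda=n'/B$. They are sufficient for the assignment.

Let $\omega$ be the total mass of the pointwise minimum of the Poisson laws with means $\lambda a'$ and $\lambda b'$. Put $x=\mathrm{LM}(a',b')$. Relative to the Poisson law with mean $\lambda x$, their log-likelihood ratios are

$$
-\lambda\,\mathrm{Ch}(a',b')+(N-\lambda x)\log(\theta/x),\qquad\theta\in\{a',b'\}.
$$

By Jensen's inequality,

$$
\omega\ge\exp\{-\lambda\,\mathrm{Ch}(a',b')-(\lambda x)^{1/2}\log(b'/a')\}.
$$

On the permitted interval, $x\log^2(b'/a')\le C\,\mathrm{Ch}(a',b')$. By (S.10), $\lambda\,\mathrm{Ch}(a',b')\le(1-\delta)\log k$ eventually. Therefore

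$$
k\omega\ge k^\delta\exp\{-C(\log k)^{1/2}\}\to\infty .
$$

We may generate the counts by declaring each index *erased* independently with probability $\omega$. An erased index draws its count from the normalized minimum of the two laws. Any other index draws it from the normalized remainder of its own law.

The numbers $k_1$ and $k_2$ of erased indices with values $a'$ and $b'$ tend to infinity in probability. Condition on the data, the erased set and the assignment outside that set. All $\binom{k_1+k_2}{k_1}$ assignments on the erased set are then equally likely.

**Conclusion.** For an estimator $\widehat\Theta$, put $w_l=v_l^T\widehat\Theta v_l$. At most one of these assignments places every $w_l$ with $\theta_l=a'$ strictly above every $w_l$ with $\theta_l=b'$. So, with probability tending to one, there are indices $l,l'$ with $\theta_l=a'$, $\theta_{l'}=b'$ and $w_l\le w_{l'}$. Evaluating quadratic forms at $v_l$ and $v_{l'}$ gives

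$$
L_{\rm cond}\ge\log\frac{b'}{a'},\qquad 2L_\Theta\ge\Big(\frac1{a'}-w_l\Big)+\Big(w_{l'}-\frac1{b'}\Big)\ge\frac1{a'}-\frac1{b'}. \tag{S.12}
$$

Using $w_l=-v_l^T\widehat\Sigma v_l$ instead gives $2L_\Sigma\ge b'-a'$. The supremum of a probability over assignments is at least its average.

Let $\varepsilon'=(1-2\delta)\varepsilon_n$. For Theorem 1, take $(a',b')=(a,b_{\varepsilon'})$ for the first two losses and $(a_{\varepsilon'},b)$ for the third. For Theorem 2, take $a'=1/K+\delta$ and $b'=\min\{1,a'\kappa(\varepsilon'/a')\}$.

As $\delta\to0$, the ratios of the resulting bounds to (2.4) and (2.8) tend to one uniformly in $\varepsilon_n$. This follows from continuity on compact subsets of $(0,\infty)$, from constancy for large $\varepsilon_n$, and from $\mathrm{Ch}(a',b')\sim(b'-a')^2/(8a')$ for small $\varepsilon_n$. Theorems 1 and 2 are proved. ∎

### S5. Proof of Theorem 3

Here $\varepsilon_n\to\varepsilon\in(0,\mathrm{Ch}(1/K,1))$. Put $a=1/K$, $b'=\kappa(K\varepsilon)/K<1$ and $x=\mathrm{LM}(a,b')$, so that $r_n\to\log(b'/a)$.

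Let $\mathcal F$ be the closure of the functions $F=f/f(x)$, with $f$ as in (2.9), under locally uniform convergence on $(0,\infty)$. It is compact, because $\log F$ is 1-Lipschitz in $\log s$ and $F(x)=1$. Its members are normalized truncations, with $\tau_1=0$ and $\tau_2=\infty$ allowed. They satisfy $F(s)\le\max(1,s/x)$.

**A two-dimensional obstruction.** Let $w$ range over the four vectors $e_1$, $e_2$ and $(e_1\pm e_2)/2$ in $\mathbb R^2$. A *type* is a collection of nonnegative weights $(\lambda_w,s_w)$ with $\sum_wI(s_w,\lambda_w)\le\varepsilon$, where $I(0,0)=0$. Associate with it

$$
\Sigma^\star=\sum\lambda_www^T,\qquad S^\star=\sum s_www^T,\qquad \varrho(F)=\frac{e_1^TF(S^\star)e_1}{e_1^T\Sigma^\star e_1}.
$$

For $s$ near $x$, let $\theta(s)\in(s,1)$ solve $I(s,\theta)=\varepsilon$. Then $\theta(x)=b'$, and implicit differentiation gives $\theta'(x)/b'=1/\mathrm{LM}(x,b')\in(0,1/x)$. We use the following types, the first two of which involve only $e_1$ and $e_2$.

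1. $\Sigma^\star=\operatorname{diag}\{\theta(s),b'\}$ and $S^\star=\operatorname{diag}(s,b')$, for $s$ near $x$.
2. $\Sigma^\star=\operatorname{diag}(a,b')$ and $S^\star=\operatorname{diag}(x,b')$.
3. $\Sigma^\star=\operatorname{diag}(a,b')$ and $S^\star=\Sigma^\star+\gamma(e_1e_2^T+e_2e_1^T)$, for a small $\gamma>0$. The weights are $\lambda=(a/2,\,b'-a/2,\,a,\,a)$ and $s=\lambda+(0,0,2\gamma,-2\gamma)$.

Type 2 has $\varrho=1/a$, and type 1 with $s=x$ has $\varrho=1/b'$. Suppose that, for some $F\in\mathcal F$, all these types had $\varrho(F)\in[1/b',1/a]$. Then $F(s)\ge\theta(s)/b'$ near $x$, with equality at $x$.

The one-sided derivatives of $F$ at $x$ belong to $\{0,1/x\}$. The left derivative must therefore be $0$ and the right derivative $1/x$, which means that $\tau_1=x<\tau_2$. Thus $F\ge1$ everywhere and $F>1$ on $(x,\infty)$. In type 3, the top eigenvalue of $S^\star$ exceeds $x$, and its eigenvector is not orthogonal to $e_1$. Hence $\varrho(F)>1/a$, a contradiction.

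By compactness there are finitely many of these types, and $c>0$, such that

$$
\log\{\max\varrho(F)/\min\varrho(F)\}\ge\log(b'/a)+3c\quad\text{for all }F\in\mathcal F, \tag{S.13}
$$

where the maximum and minimum run over this finite list. Move each $s_w$ slightly toward $\lambda_w$, and then raise $\lambda_{e_1}$ slightly where necessary. For some small $\delta>0$, every listed type now has $\sum I(s_w,\lambda_w)\le(1-2\delta)\varepsilon$ and $1/K+\delta\preceq\Sigma^\star\preceq1$, while (S.13) holds with $2c$ in place of $3c$.

**Realization of the types.** Use the construction of Section S4 with $s_0=1$. Group the $v_l$ into $k/2$ pairs, identify the span of each pair with $\mathbb R^2$, and divide these planes as evenly as possible among the types. In each plane put probability $\lambda_w/(2B)$ on each of $\pm B^{1/2}w$. Give the remaining probability to $Q$. The squared coordinates of these atoms are still at most $(1-\delta)g(z)$, so the verification following (S.11) shows that the law belongs to $\mathcal C(K)$.

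First draw a Poisson number of observations with mean $n-n^{2/3}$. By (S.10), $n/B\sim\log k/\{(1-\delta)\varepsilon\}$. By Stirling's formula, a given plane has its four counts equal to $\lfloor ns_w/B\rfloor$ with probability at least

$$
k^{-(1-2\delta)/(1-\delta)-o(1)}.
$$

The planes are independent, so with probability tending to one this happens in some plane of every type. Select one such plane for each type. With probability tending to one, between $0$ and $2n^{2/3}$ further observations complete the sample. They hit a selected plane with probability $O(n^{2/3}/B)\to0$, since $B\ge cp$ and $n=p^{1+o(1)}$.

Each plane is invariant under $S=n^{-1}\sum X_iX_i^T$, and on a selected plane $S$ converges to $S^\star$. By Sections S2 and S3, $\|S\|_2=O_{\rm P}(1)$, $\|\widehat W-\mathbf I\|_2=o_{\rm P}(1)$ and $\|\mathbf R_n-S\|_2=o_{\rm P}(1)$.

Let $v$ be the first basis vector of a selected plane. Its spectral measure under $\mathbf R_n$ converges weakly, in probability, to that of $e_1$ under $S^\star\succ0$. Equicontinuity of $\mathcal F$ and the bound $F(s)\le\max(1,s/x)$ give, uniformly in $F=f/f(x)$,

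$$
\frac{v^TF(\mathbf R_n)v}{v^T\widehat W^{-1}\Sigma_0\widehat W^{-1}v}=\varrho(F)+o_{\rm P}(1).
$$

The ratio of any two such quotients is at most $\exp(L_{\rm cond})$ for $\widehat\Theta_f$. The theorem follows from (S.13). ∎

### S6. Proof of Theorem 4

Now $D=p^{\beta/(\beta-2)}$. Take $\mu_0=0$. By Jensen's inequality, $E\|X\|^\beta\le Mp^{\beta/2}=MD^{\beta/2-1}$. Since $\beta\ge4$, it follows that $E[\|X\|^4;\|X\|^2>D]\le MD$. The centered contribution of these observations to $n^{-1}\sum X_iX_i^T$ has expected Frobenius norm at most $(MD/n)^{1/2}$.

For $j\ge0$, let $\Sigma^{(j)}=E[XX^T;2^{-j-1}D<\|X\|^2\le2^{-j}D]$. Then $\Sigma^{(j)}\preceq b$ and $\operatorname{tr}\Sigma^{(j)}\le M2^{(j+1)(\beta/2-1)}$. Apply (F2) to the centered contribution of this shell, with

$$
R=2^{1-j}D/n,\qquad V=(2^{-j}D/n)(\Sigma^{(j)}+be_1e_1^T).
$$

Here $\log(1+d)\le C(j+1)$. The expected norm of the contribution is therefore at most

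$$
C\big[\{(j+1)2^{-j}D/n\}^{1/2}+(j+1)2^{-j}D/n\big].
$$

Summing over $j$ and adding $E\|\overline X\|^2\le bp/n$ proves the upper bound.

For the lower bound, use (S.11) with $k=2$, $m$ the largest even integer with $2m\le p$, and $B=c_0D$. Choose $s_0^2\in(a,b)$ with $s_0^\beta<M$. The atoms contribute at most $\{2b+o(1)\}c_0^{\beta/2-1}$ to each coordinate's $\beta$th moment. For small $c_0$ and large $p$, the law belongs to $\mathcal P(a,b)$ whenever $\theta_1,\theta_2\in[a,b]$.

Compare $(\theta_1,\theta_2)=(a,b')$ with $(b',a)$, where $b'=a+c_1\min\{1,(D/n)^{1/2}\}$. The squared Hellinger distance between these laws is

$$
2(\sqrt{b'}-\sqrt a)^2/B\le c_1^2/(2ac_0n).
$$

For small $c_1$, their $n$-fold products are within $1/2$ in total variation. With $w_l$ as in Section S4, either $w_1\le w_2$ has probability at least $1/4$ under the first law, or $w_2\le w_1$ has probability at least $1/4$ under the second. Now (S.12), with $a'=a$, and its analogue for $L_\Sigma$ complete the proof. ∎
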